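\documentclass[aps,preprint]{revtex4}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}
\title{Superstatistics on the scale of the level spacing:\\
self-averaging random-matrix ensembles with fractional level repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Superstatistical random matrix theory averages an invariant ensemble over its
mean level spacing, which leaves each unfolded spectrum with Wigner-Dyson
statistics. We instead let the whole one-body weight of a circular ensemble
fluctuate, down to and below the level spacing. For Dyson index $0<\beta\leq2$,
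and for every stationary random weight that obeys a moment condition, has a
local limit and is mixing, we prove that the spacing statistics of a single
large matrix converge to a nonrandom law. Stable weights of index
$0<\alpha\leq1$ give a base-invariant family that passes continuously from
Poisson to Wigner-Dyson statistics. Its level-repulsion exponent is
$\beta\min(1,2\alpha)$. Log-normal weights of strength $0<\gamma^{2}<2$ give
the exponent $\beta-\gamma^{2}+(3\gamma^{2}-2)_{+}^{2}/(8\gamma^{2})$, which
takes every value between $0$ and $1$ in the orthogonal class. For these
weights we also find the short-distance exponent of every $k$-level correlation
function. The exponents differ from those of any $\beta$-ensemble.
\end{abstract}
\maketitle

\section{Introduction}

In random matrix theory (RMT) the repulsion between levels is dictated by
symmetry. The nearest-neighbor-spacing (NNS) distribution vanishes as
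$s^{\beta}$, where $\beta=1$ for the orthogonal class and $\beta=2$ for the
unitary class \cite{mehta}. Systems with mixed regular-chaotic dynamics often
show a fractional power $s^{\nu}$ over a wide range of spacings
\cite{prosen,backer}. Their spectra are usually fitted by the empirical formula
of Brody \cite{brody}, whose exponent runs from $0$ at the Poisson end to $1$ at
the Wigner end.

Most matrix models of this transition single out a basis, as that of Rosenzweig
and Porter does \cite{rosen}. The invariant unitary ensembles of
Refs.~\cite{muttalib,moshe} have intermediate statistics but keep the quadratic
repulsion. Fractional repulsion occurs in the $\beta$-ensembles
\cite{dumitriu,allez}, where the interaction between levels is itself changed,
and in specially designed $2\times2$ ensembles \cite{vivo}.

Abul-Magd \cite{abul} proposed a different mechanism, based on the
superstatistics of Beck and Cohen \cite{BC}. He pictured a mixed spectrum as a
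collection of cells, each obeying RMT with its own parameter, and wrote every
statistic as an average over the mean spacing $D$,
\begin{equation}
\sigma=\int_{0}^{\infty}f(D)\,\sigma^{(G)}(D)\,dD. \label{am}
\end{equation}
The scheme is base invariant and leaves the interaction alone. However, each
member of his ensemble is a rescaled Gaussian matrix. The intermediate
statistics appear only when different spectra are pooled, so the ensemble is not
ergodic \cite{bohigas}. He also expected base invariance to exclude the nearly
integrable regime. Can superstatistics change the statistics of a \emph{single}
spectrum, and can it reach the Poisson limit?

We show that it can do both, once the one-body weight of the ensemble fluctuates
on the scale of the spacing. We work with circular ensembles whose weight is a
stationary random measure obeying the moment condition (\ref{adm}). For
$0<\beta\leq2$ we prove that the spacing statistic of one spectrum is close to
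the average of the statistics of its cells. It has a nonrandom limit if the
weight converges locally and is mixing. Stable weights then interpolate between
Poisson and Wigner-Dyson statistics. For stable and log-normal weights we
determine the repulsion exponent exactly.

Universality theorems for general $\beta$, such as Ref.~\cite{BEY}, concern
weights that are almost constant over many spacings. The recent uniqueness
theorems for the infinite log-gas \cite{assiotis,chabredier} concern a uniform
background. For $\beta=2$, local limits of the reproducing kernel are known at
points where the weight has a scaling limit \cite{ELW}, and the orthogonal
polynomials of the log-normal weight were found by Chhaibi and Najnudel
\cite{CN}. We know of no earlier limit theorem for the spacings in a weight that
stays random on the scale of one level. The threshold $\gamma^{2}=2/3$ that we
meet is the ``pre-freezing'' point found by Fyodorov \cite{fyodorov} for
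independent particles in a log-correlated potential. It was established in
Refs.~\cite{wong,CP}; see also Ref.~\cite{cao}. Our two-level exponent is
$\beta-1$ plus the mean-overlap exponent of Ref.~\cite{CP}. The difficulty here
is that the number of interacting particles tends to infinity.

Section II defines the ensembles and proves two inequalities for a fixed weight.
Section III shows that the level density is rigid. Section IV treats the limit
of the spacing distribution and the transition to Poisson statistics. The
correlation exponents are obtained in Section V, and Section VI is a summary.
Properties of the log-normal weight are collected in the Appendix.

\section{FORMALISM}

\subsection{Superstatistics with a fluctuating weight}

The levels $x_{1},\dots,x_{N}$, $N\geq3$, lie on the circle
$\T_{N}=\mathbb{R}/N\mathbb{Z}$, so that their mean spacing is one. For a point
$x$ of the circle, $|x|$ is its distance from $0$. Put
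\[
d(z)=d_{N}(z)=\frac{N}{\pi}\Big|\sin\frac{\pi z}{N}\Big|,\qquad
\Delta(x)=\prod_{a<b}d(x_{a}-x_{b}).
\]
For real $x$ and $0\leq y\leq1$ we have $2|x|/\pi\leq d(x)\leq|x|$,
$d(x+iy)^{2}=d(x)^{2}+d(iy)^{2}$ and $y\leq d(iy)\leq2y$. A \emph{weight} is a
finite positive measure $M$ on the circle. It defines the ensemble
\begin{equation}
P^{M}(dx)=\frac{1}{Z(M)}\,\Delta(x)^{\beta}\prod_{a}M(dx_{a}), \label{PM}
\end{equation}
which is unchanged when $M$ is multiplied by a constant. For $\beta=1,2$ we
conjugate $\mathrm{diag}(e^{2\pi ix_{a}/N})$ by a Haar orthogonal or unitary
matrix to get a base-invariant random matrix $U$. If $M$ has density $e^{-V}$,
then $U$ has density proportional to $e^{-\mathrm{Tr}V(U)}$ with respect to
Dyson's circular ensemble. A Cayley transform gives an invariant ensemble of
Hamiltonians.

We first draw $M$ at random and then draw the levels from $P^{M}$. This is
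B-type superstatistics, as in Ref.~\cite{abul}. We write $E^{M}$ for the average
at fixed $M$ and $\E$ for the full average. The correlation functions at fixed
weight are
\[
R_{k}^{M}(x_{1},\dots,x_{k})=\frac{N!}{(N-k)!\,Z(M)}\int\Delta^{\beta}
\prod_{a>k}M(dx_{a}).
\]
Those of the superstatistical ensemble are defined by
$\rho_{k}(x)\,dx=\E\big[R_{k}^{M}(x)\prod_{a\leq k}M(dx_{a})\big]$.

A sequence of random weights $M_{N}$ on $\T_{N}$ is \emph{admissible} if each
law is rotation invariant and there are $p\in(0,1]$ and $K$ such that
\begin{equation}
\E\big[M_{N}(I)^{p}M_{N}(I')^{-p}\big]\leq K\,[2+\mathrm{dist}(I,I')]^{K}
\label{adm}
\end{equation}
for all $N$ and all closed arcs $I,I'$ of length $10^{-4}$. No density is
required, and atoms are allowed. The sequence \emph{converges} to a random
measure $M_{\infty}$ on $\mathbb{R}$ if the periodic extension of
$M_{N}/M_{N}[0,1]$ tends to $M_{\infty}$ in law, in the vague topology. Let
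$\tau_{x}M$ be the weight seen from the point $x$. The sequence is
\emph{mixing} if the variance of $N^{-1}\int_{0}^{N}\phi(\tau_{x}M_{N})\,dx$
tends to zero for every $L$ and every bounded measurable function $\phi$ of the
normalized restriction of the weight to $[0,L]$.

\subsection{Choice of the parameter distribution}

The log-normal and inverse-$\chi^{2}$ laws are two of the standard parameter
distributions of superstatistics \cite{BCS}. We use their scale-invariant
versions.

\textbf{Log-normal weight.} Let $\eta_{j},\eta_{j}'$ be independent standard
Gaussian variables, and put
\begin{equation}
X(x)=\sum_{j\geq1}\frac{1}{\sqrt{j}}\Big(\eta_{j}\cos\frac{2\pi jx}{N}
+\eta_{j}'\sin\frac{2\pi jx}{N}\Big),\qquad
M_{N}(dx)=e^{\gamma X(x)-\frac{\gamma^{2}}{2}\E X(x)^{2}}dx. \label{gmc}
\end{equation}
Each trace $\mathrm{Tr}\,U^{j}$ thus gets its own fluctuating parameter. The
measure is defined as the limit obtained by truncating the series. It is
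Kahane's Gaussian multiplicative chaos \cite{kahane,RV}. We always assume
$0<\gamma^{2}<2$, so that the limit is nonzero.

\textbf{Stable weight.} Let $(y_{j},\xi_{j})$ be a Poisson process of unit
intensity on $\T_{N}\times(0,\infty)$, and put
\begin{equation}
M_{N}=\sum_{j}\xi_{j}^{-1/\alpha}\,\delta_{y_{j}},\qquad0<\alpha<1.
\label{stable}
\end{equation}
Disjoint cells have independent masses, which are inverse-$\chi^{2}$ variables
when $\alpha=1/2$. After division by a constant, $M_{N}(I)$ has Laplace
transform $\exp(-|I|t^{\alpha})$. Its moment of any real order $q<\alpha$ is then
$|I|^{q/\alpha}\,\Gamma(1-q/\alpha)/\Gamma(1-q)$. For $\alpha=1$ we take
Lebesgue measure, so that the law is continuous in $\alpha\in(0,1]$.

Both families are admissible, convergent and mixing. For stable weights this
follows from the facts just listed and the Cauchy-Schwarz inequality, with $p$
and $K$ uniform for $\alpha$ bounded away from $0$. For log-normal weights it is
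proved in the Appendix.

\subsection{Eigenvalue distribution at fixed weight}

Fix $B>0$. For $0<r\leq1$ put $\br{x}_{r}=2+|x|/r$ and $\br{x}=\br{x}_{1}$. We
measure the regularity of a weight near the origin by
\[
\lambda_{r}=\inf_{y}\,\br{y}_{r}^{B}\,M[y,y+r/100],\qquad
\Theta=2+\frac{1}{\lambda_{1}}\int\br{x}^{-B}M(dx).
\]
Let $\lambda_{1}'$ and $\Theta'\geq\Theta$ be the same quantities with $1000$ in
place of $100$. Cut the circle into arcs $I_{j}$ of length $10^{-4}$ with
centers $c_{j}$. Then $\Theta'-2$ is at most a constant times
$\sum_{j,l}\br{c_{j}}^{-B}\br{c_{l}}^{-B}M(I_{j})/M(I_{l})$. Hence an admissible
sequence satisfies
\begin{equation}
\sup_{N}\E\,\Theta'(M_{N})^{p}<\infty\qquad\text{for }B\geq(K+2)/p.
\label{thetamom}
\end{equation}
Below, $c$ and $C$ are positive constants that may change from line to line.
They may depend on $\beta$, $B$ and other fixed parameters, but never on $N$.
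The sign $\asymp$ denotes upper and lower bounds with such constants.

The first inequality is a Christoffel-function estimate, of the kind known for
doubling weights \cite{MT}. We prove it with Peetre's maximal function.

\begin{lemma}
\label{chris}Let $\beta>0$ and $\chi(z)=\prod_{b}d(z-y_{b})$, with at most $N$
real points $y_{b}$. For real $x$ and $0<r\leq1$,
\[
\chi(x+ir)^{\beta}\leq\frac{C}{\lambda_{r}}\br{x}_{r}^{B+2}
\int\chi(y)^{\beta}\br{y}^{-2}M(dy).
\]
\end{lemma}

\begin{proof}
Write $\chi(rz)=|f(z)|$, where $f$ is entire, real on the real axis and bounded
by a multiple of $e^{\pi|\mathrm{Im}\,z|}$. Put $A=(B+2)/\beta$ and
$\omega(z)=(1-iz/A)^{A}$. Since $|f|$ is periodic, the maximum $f^{*}$ of
$|f/\omega|$ on the real axis is attained at a point $t^{*}$ with
$rt^{*}\in[-N/2,N/2]$. The function $e^{i\pi z}f/\omega$ is bounded in the upper
half plane. The maximum principle, the bound $(1+1/A)^{A}\leq e$ and reflection
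give
\begin{equation}
|f(z)|\leq e^{\pi+1}f^{*}|\omega(t)|\qquad(t\text{ real},\ |z-t|\leq1).
\label{pl}
\end{equation}
By Schwarz's lemma, $|f(t)-f(t^{*})|\leq64\,|f(t^{*})|\,|t-t^{*}|$ for
$|t-t^{*}|\leq1$. So $|f|\geq|f(t^{*})|/2$ on the interval of length $1/100$
centered at $t^{*}$. On $[-N/2,N/2]$ we have
$|\omega(x/r)|^{\beta}\asymp\br{x}_{r}^{B+2}$, and also $\br{x}\leq\br{x}_{r}$.
The integral in the lemma is therefore at least $c\lambda_{r}(f^{*})^{\beta}$.
Now use (\ref{pl}) with $t=x/r$ and $z=t+i$.
\end{proof}

The second inequality rests on the theory of log-concave polynomials
\cite{ALOV}, whose relevance to ensembles with $\beta\leq2$ was noticed by Zhang
\cite{zhang}. We include a proof for arbitrary weights. It adapts the arguments
of Oppenheim \cite{oppenheim} and of Cryan, Guo and Mousa \cite{CGM}.

\begin{lemma}
\label{conc}Let $0<\beta\leq2$. Consider the ensemble (\ref{PM}) with $m\geq2$
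levels, on a circle of any length, with $Z(M)>0$. Let $F$ be a bounded symmetric
function that changes by at most $c_{0}$ when one level is moved. Then
\[
P^{M}\big(|F-E^{M}F|\geq t\big)\leq2\exp\big[-2t^{2}/(mc_{0}^{2})\big].
\]
\end{lemma}

\begin{proof}
We first show, by induction on $m$, that every bounded real $f$ satisfies
\begin{equation}
E^{M}f(x_{1})f(x_{2})\leq\big[E^{M}f(x_{1})\big]^{2}. \label{neg}
\end{equation}
Let $m=2$, and denote the left side by $\mathcal{B}(f,f)$. The function $d$ is a
Euclidean chord length and $\beta\leq2$. By Schoenberg's theorem
\cite{schoenberg}, $\mathcal{B}(f_{0},f_{0})\leq0$ whenever $\int f_{0}\,dM=0$.
Writing $f=f_{0}+\text{const}$, we get
$\mathcal{B}(f,1)^{2}-\mathcal{B}(f,f)
=\mathcal{B}(f_{0},1)^{2}-\mathcal{B}(f_{0},f_{0})\geq0$.

For $m>2$, let $T$ be the self-adjoint contraction
$Tf(x)=E^{M}[f(x_{2})\,|\,x_{1}=x]$. Conditioning on $x_{3}$ gives an ensemble
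of the same form with $m-1$ levels. By the induction hypothesis $T\leq T^{2}$,
so the spectrum of $T$ lies in $[-1,0]\cup\{1\}$. If $Tf=f$, then
$f(x_{1})=f(x_{2})$ almost surely. The pair density is positive off the
diagonal, so $f$ is constant. This proves (\ref{neg}).

Now let $\widetilde{P}\propto e^{\theta F}P^{M}$. Let $H_{j}$ be the relative
entropy of $(x_{1},\dots,x_{j})$ under $\widetilde{P}$ with respect to $P^{M}$,
with $H_{0}=0$. Condition on these $j$ levels, and let $f$ be the ratio of the
two conditional laws of $x_{j+1}$. Use the test function
$\ln[f(x_{j+1})f(x_{j+2})]$ in the variational formula for relative entropy.
With (\ref{neg}) this gives $H_{j+2}-H_{j}\geq2(H_{j+1}-H_{j})$. Thus $H_{j}$ is
convex in $j$, and
\[
H_{m}\leq m(H_{m}-H_{m-1})\leq m\theta^{2}c_{0}^{2}/8.
\]
The last step is Hoeffding's bound for tilting one variable. If
$\psi(\theta)=\ln E^{M}e^{\theta F}$, then $H_{m}=\theta^{2}(\psi/\theta)'$.
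Hence $\psi(\theta)\leq\theta E^{M}F+m\theta^{2}c_{0}^{2}/8$, and Markov's
inequality completes the proof.
\end{proof}

\section{LEVEL DENSITY}

Let $\cN(I)$ be the number of levels in an arc $I$. Its mean is $|I|$, by
rotation invariance. In a mixture (\ref{am}) with nondegenerate $f(D)$, its
variance grows as $|I|^{2}$. Admissible weights behave very differently.

\begin{theorem}
\label{rigid}Let $\beta>0$ and let $M_{N}$ be admissible. For every $q\geq1$,
all $N$ and all arcs $I$,
\[
\E\,\big|\cN(I)-|I|\big|^{q}\leq C_{q}\ln^{2q}(2+|I|).
\]
\end{theorem}

The local mean spacing is therefore one, and the effects found below cannot be
removed by unfolding. The theorem follows from an estimate at fixed weight. As
in Ref.~\cite{ameur}, we combine a polynomial inequality with the conditional
law of one level. Put
\[
n=\sum_{a}\br{x_{a}}^{-2},\qquad\Phi(z)=\sum_{a}\ln d(z-x_{a}),\qquad
u(x)=\Phi(x+i).
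\]

\begin{lemma}
\label{apriori}Let $\beta>0$ and $\Theta<\infty$. There is a function $S\geq2$
of the levels with $E^{M}S\leq C\Theta^{2}$ and $n\leq C\ln S$. With
$\ell(x)=\ln(S\br{x})$, it satisfies
\begin{equation}
|u(x)-u(0)|\leq C\ell(x),\qquad
\big|\cN(I_{x})-|x|\big|\leq C\ell(x)\ln\br{x}, \label{rig}
\end{equation}
where $I_{x}$ is the interval between $0$ and $x\in[-N/2,N/2]$.
\end{lemma}

\begin{proof}
Let $\chi_{a}(z)=\prod_{b\neq a}d(z-x_{b})$, and define
\[
S=2+\sum_{a}\br{x_{a}}^{-B}\sup_{x}
\frac{\chi_{a}(x+i)^{\beta}}{\br{x}^{B+2}\,\chi_{a}(x_{a})^{\beta}}.
\]
Given the other levels, the law of $x_{a}$ is proportional to
$\chi_{a}^{\beta}\,dM$. By Lemma \ref{chris}, the conditional mean of the $a$th
term is at most $C\Theta$ times that of $\br{x_{a}}^{-2}$. So
$E^{M}S\leq2+C\Theta E^{M}n<\infty$.

Taking $x=x_{a}$ in the supremum gives
$\prod_{b\neq a}[1+d(x_{a}-x_{b})^{-2}]^{\beta/2}\leq S\br{x_{a}}^{2B+2}$.
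Consequently
\begin{equation}
\cN[x,x+1]\leq C\ell(x)\quad\text{for all }x, \label{count}
\end{equation}
and $n\leq C\ln S$. Jensen's inequality now gives
$E^{M}S\leq2+C\Theta\ln E^{M}S$, whence $E^{M}S\leq C\Theta^{2}$.

Next put $v_{a}=\ln\chi_{a}(x_{a})$. The definition of $S$ gives, for all $x$
and $a$,
\begin{equation}
u(x)\leq v_{a}+C\ell(x)+C\ell(x_{a}). \label{up}
\end{equation}
Extend the spectrum periodically. Write a point $t\in[-N/2,N/2]$ as
$t=\theta x_{a}+(1-\theta)x_{b}$, where $x_{a}\leq t\leq x_{b}$ are consecutive
levels. The sum $\sum_{j\neq a,b}\ln d(\cdot-x_{j})$ is concave between them.
Also
\[
d(x_{a}-x_{b})\leq d(t-x_{a})+d(t-x_{b})\leq2\,d(t+i-x_{a})\,d(t+i-x_{b}).
\]
It follows that
\begin{equation}
u(t)\geq\theta v_{a}+(1-\theta)v_{b}-\ln2. \label{low}
\end{equation}
Let $g$ be the distance from $0$ to the nearest level. Then
$\theta|x_{a}|+(1-\theta)|x_{b}|\leq|t|+2g$, whether or not $x_{a}$ and $x_{b}$
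have the same sign. Put $\ell_{*}(x)=\ell(x)+\ln(1+g)$. By (\ref{up}),
(\ref{low}) and concavity of the logarithm,
$u(x)-u(t)\leq C\ell_{*}(x)+C\ell_{*}(t)$ for all $x,t$. In particular
$|u(x)-u(0)|\leq C\ell_{*}(x)$.

The function $H(z)=\Phi(z)-\pi\,\mathrm{Im}\,z-u(0)$ is bounded and harmonic for
$\mathrm{Im}\,z\geq1$. Its Poisson representation gives
$|H(x+iy)|\leq C[\ell_{*}(x)+\ln y]$. Hence
$|\nabla H(x+iy)|\leq C[\ell_{*}(x)+\ln y]/y$ for $y\geq2$. The flux of
$\nabla H$ through the bottom of the rectangle $I_{x}\times[2,2+|x|]$ equals
\begin{equation}
\sum_{a}\int_{I_{x}}\frac{2\,dt}{(t-x_{a})^{2}+4}-\pi|x|, \label{flux}
\end{equation}
where the sum runs over the periodic spectrum. It also equals the flux through
the other three sides, which is $O(\ell_{*}(x)\ln\br{x})$.

The term of (\ref{flux}) due to a level at the real point $y$ differs from
$\pi\mathbf{1}(y\in I_{x})$ by at most $C/(1+|y|)+C/(1+|y-x|)$. For
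$|y|>2\br{x}$ it is at most $C|x|/y^{2}$. Summing these errors with
(\ref{count}) proves (\ref{rig}) with $\ell_{*}$ in place of $\ell$. Finally,
$I_{g/2}$ contains no level, so $g\leq C\ln[S(2+g)]\ln(2+g)$. Thus
$\ln(1+g)\leq C\ln S$ and $\ell_{*}\leq C\ell$.
\end{proof}

By (\ref{thetamom}) and Jensen's inequality, $\E S^{p/2}\leq C$. Centering $I$
at the origin proves Theorem \ref{rigid}. We also record two consequences of the
lemma, valid for integers $j\geq1$:
\begin{equation}
E^{M}n^{j}\leq C_{j}\ln^{j}\Theta,\qquad E^{M}n^{j}\leq C^{j}j!\,\Theta^{2}.
\label{nmom}
\end{equation}

\section{NEAREST-NEIGHBOR-SPACING DISTRIBUTION}

Let $s_{1},s_{2},\dots$ be the successive spacings of a spectrum on a circle,
indexed cyclically. Fix $k$ and a measurable function $O$ of $k$ spacings with
$|O|\leq1$. Put
\[
F=\sum_{a}O(s_{a},\dots,s_{a+k-1}),\qquad\sigma_{N}=F/N.
\]
For $k=1$, the numbers $\sigma_{N}$ describe the NNS histogram of one matrix.
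Adding, removing or moving one level changes $F$ by at most a constant depending
on $k$.

We define a cell as follows. For an integer $L$, restrict $M$ to
$J=[1/L,L-1/L]$ and regard the restriction as a weight on $\T_{L}$. Let $Q_{m}$
be the ensemble (\ref{PM}) of $m$ levels on $\T_{L}$ with this weight. The
statistic of the cell is $\sigma^{(L)}(M)=Q_{L}(F)/L$, where $Q_{L}(F)$ is the
mean of $F$.

\begin{theorem}
\label{cell}Let $0<\beta\leq2$ and let $M_{N}$ be admissible. There are $L_{0}$
and $C$, depending only on $\beta,k,p,K$, such that for $L\geq L_{0}$ and
$N\geq4L$,
\begin{equation}
\E\,\Big|\sigma_{N}-\frac{1}{N}\int_{0}^{N}\sigma^{(L)}(\tau_{x}M_{N})\,dx\Big|
\leq C\,\frac{\ln^{3}L}{\sqrt{L}}. \label{cellbound}
\end{equation}
If $M_{N}$ converges to $M_{\infty}$ and $O$ is continuous, then the limits
\begin{equation}
\sigma=\lim_{N\to\infty}\E\,\sigma_{N}
=\lim_{L\to\infty}\E\,\sigma^{(L)}(M_{\infty}) \label{limit}
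\end{equation}
exist and agree. If $M_{N}$ is also mixing, then $\sigma_{N}\to\sigma$ in
probability.
\end{theorem}

Equation (\ref{limit}) replaces Eq.~(\ref{am}), with the local weight in the
role of the parameter $D$. The limit depends on the ensemble only through
$\beta$ and the law of $M_{\infty}$. The spacings have mean one and hence are
tight. So (\ref{limit}) defines the law of a stationary sequence
$s_{1},s_{2},\dots$, which we call the \emph{limiting spacing law}.

\subsection{Decomposition into cells}

\begin{proof}[Proof of Theorem \ref{cell}]
\emph{Step 1: a comparison principle.} Let $\mu$ be a law of $m\leq2L$ levels on
$\T_{L}$ under which $|F-F_{*}|\leq C\sqrt{L}$ with probability at least $3/4$,
for some number $F_{*}$. Suppose that $\mu\leq e^{\kappa}Q_{m}$, with
$\kappa\geq1$, on a set of $\mu$-probability at least $1/2$. Then
$Q_{m}(|F-F_{*}|\leq C\sqrt{L})\geq e^{-\kappa}/4$, and Lemma \ref{conc} gives
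\begin{equation}
|Q_{m}(F)-F_{*}|\leq C\sqrt{\kappa L}. \label{compare}
\end{equation}

\emph{Step 2: conditioning.} Let $F_{0}$ be the part of the sum $F$ whose terms
start at a level in $[0,L)$. By rotation invariance, (\ref{cellbound}) follows
from
\begin{equation}
\E\,|F_{0}-Q_{L}(F)|\leq C\sqrt{L}\ln^{3}L. \label{goal}
\end{equation}
Call the weight good if $\Theta'\leq L^{1/p}$. Call the spectrum good if
$S\leq L^{1+2/p}$ and no level lies in $[0,L]\setminus J$. By (\ref{thetamom}),
Lemma \ref{apriori} and the unit mean density, both are good with probability at
least $1-C/L$.

Condition on the weight and on the levels outside $J$. Let $m$ be the number of
levels in $J$ and $\mu$ their conditional law. Except on an event of probability
$C/L$, the weight is good and the spectrum is good with $\mu$-probability at
least $1/2$. By Theorem \ref{rigid} and the Cauchy-Schwarz inequality, the
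exceptional event contributes at most $C\sqrt{L}$ to (\ref{goal}). We discard
it. Then $F_{0}$ differs by a bounded amount from $F$ computed for the $m$ inner
levels on $\T_{L}$. The law $\mu$ has the form (\ref{PM}), with the outer levels
absorbed into the weight. By Lemma \ref{conc}, $F$ has standard deviation at
most $C\sqrt{L}$ under $\mu$.

Put $\cD(y)=\cN[0,y]-y$ for $0\leq y\leq N$. For a good spectrum, (\ref{rig})
gives
\begin{equation}
|\cD(y)|\leq C\ln^{2}(L+|y|). \label{disc}
\end{equation}
For $y\geq L$ this function is fixed by the conditioning. In particular
$|m-L|\leq C\ln^{2}L$. Let $G$ be the set of configurations in $J$ that, in
increasing order, satisfy $|x_{a}-a|\leq\delta=C_{1}\ln^{2}L$ for all $a$. For
large $C_{1}$ we have $\mu(G)\geq1/2$.

Rescale $\T_{L}$ to any integer length between $L/2$ and $2L$. Every arc of
length $1/100$ then contains the image of an arc of $J$ of length $1/1000$. So
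the cell weight has $\Theta\leq L^{C}$. Lemma \ref{apriori}, used on the circle
of length $m$, gives $Q_{m}(G)\geq1/2$ for large $C_{1}$.

\emph{Step 3: removal of the outer levels.} We have
$d\mu/dQ_{m}\propto e^{\beta W}$, where
\[
W=\sum_{a<b}h(x_{a}-x_{b})+\sum_{a}\sum_{y\ \mathrm{outer}}\ln d_{N}(x_{a}-y),
\qquad h=\ln(d_{N}/d_{L}).
\]
The function $h$ is smooth and even on $(-L,L)$. There
$|h'(t)|\leq C(L-|t|)^{-1}$ and $|h''(t)|\leq C(L-|t|)^{-2}$. Define
\[
q_{x}(y)=(\ln d_{N})'(x-y)-\mathbf{1}_{[0,L]}(y)\,(\ln d_{L})'(x-y).
\]
Both terms have zero principal-value integral over $[0,N]$. Therefore
$\partial W/\partial x_{a}=\int q_{x_{a}}\,d\cD$.

Let $e(x)=\min(x,L-x)$. The total variation of $q_{x}$ on $[0,L]$, including its
jumps at the ends, is at most $C/e(x)$. Outside $[0,L]$ we have
$|q_{x}'(y)|=d_{N}(x-y)^{-2}$. The bound (\ref{disc}) holds throughout $G$, with
a larger constant. Integration by parts around the circle gives
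\[
|\partial W/\partial x_{a}|\leq C\delta/e(x_{a})\quad\text{on }G.
\]
The ordered configurations in $G$ form a convex set. Along a segment in this
set, each point of $J$ is crossed by at most $2\delta+1$ levels. The oscillation
of $W$ on $G$ is thus at most $C\delta^{2}\int_{J}dx/e(x)\leq C\ln^{5}L$. Since
$Q_{m}(G)\geq1/2$, the density $d\mu/dQ_{m}$ is at most $2$ somewhere on $G$. So
it is at most $\exp(C\ln^{5}L)$ on all of $G$. By (\ref{compare}),
\[
|\mu(F)-Q_{m}(F)|\leq C\sqrt{L}\ln^{5/2}L.
\]

\emph{Step 4: the number of levels.} We compare $Q_{j}$ and $Q_{j+1}$ for
$|j-L|\leq C\ln^{2}L$, on the circle rescaled to length $j+1$. Put
$\chi(x)=\prod_{a\leq j}d_{j+1}(x-x_{a})$. The law of the first $j$ levels under
$Q_{j+1}$ has density proportional to $\int\chi^{\beta}\,dM$ with respect to
$Q_{j}$, where $M$ now denotes the cell weight normalized to unit mass. By Lemma
\ref{chris}, this integral lies between $L^{-C}\sup\chi^{\beta}$ and
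$\sup\chi^{\beta}$.

Put $c_{j}=\ln[(j+1)/2\pi]$. The mean of $\ln\chi$ over the circle is $jc_{j}$,
so $\sup\ln\chi\geq jc_{j}$ always. On the other hand $\ln\chi\leq u$, where $u$
is formed from all $j+1$ levels and has mean $(j+1)c_{j}+\pi$. By (\ref{rig}),
$\sup\ln\chi\leq jc_{j}+C\ln L$ with $Q_{j+1}$-probability at least $1/2$. On
this event the density is at most $L^{C}$. Lemma \ref{conc} and (\ref{compare})
give $|Q_{j+1}(F)-Q_{j}(F)|\leq C\sqrt{L\ln L}$. Summing over $j$ between $m$
and $L$ completes the proof of (\ref{goal}).

\emph{Step 5: the limit.} For continuous $O$, the quantity $\sigma^{(L)}(M)$ is
a ratio of two weakly continuous functions of $M|_{J}$. By (\ref{adm}), the
denominator is almost surely positive for $M_{\infty}$. Averaging over shifts in
$[0,1]$ shows that the mean of
$M_{N}[x-\epsilon,x+\epsilon]/M_{N}[x-2,x+2]$ is at most $2\epsilon$. So
$M_{\infty}$ almost surely has no atom at the ends of $J$. Hence
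$\E\sigma^{(L)}(M_{N})\to\E\sigma^{(L)}(M_{\infty})$. Letting $N\to\infty$ and
then $L\to\infty$ in (\ref{cellbound}) proves (\ref{limit}). For a mixing
sequence, the variance of the integral in (\ref{cellbound}) tends to zero, which
proves the last assertion.
\end{proof}

\subsection{Transition to Poisson statistics}

\begin{theorem}
\label{poisson}Let $0<\beta\leq2$. The limiting spacing law of the stable
ensemble is weakly continuous in $\alpha\in(0,1]$. At $\alpha=1$ it is the
Wigner-Dyson law of index $\beta$. As $\alpha\to0$ it tends to the law of
independent unit exponential variables. For continuous $O$ and $\alpha\leq1/4$,
\[
|\sigma-\sigma_{\mathrm{Poisson}}|\leq C\sqrt{\alpha\ln(1/\alpha)},
\]
where $C$ depends only on $\beta$ and $k$.
\end{theorem}

\begin{proof}
By Step 5, $\E\sigma^{(L)}(M_{\infty})$ is continuous in $\alpha$. By
(\ref{cellbound}), it tends to $\sigma$ uniformly for $\alpha$ bounded away from
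$0$. This proves continuity. At $\alpha=1$ we have Dyson's circular ensemble.

For small $\alpha$, identify a spectrum with a set $\Sigma$ of $N$ atoms of
(\ref{stable}). The atoms with $\xi_{j}<1$ form a Poisson process $\Pi$ of unit
density. Put
\[
\Lambda(\Sigma)=\sum_{j\in\Sigma}\ln\xi_{j}-\sum_{j\in\Pi}\ln\xi_{j}
=\sum_{j\in\Sigma\triangle\Pi}|\ln\xi_{j}|.
\]
The probability of $\Sigma$ is proportional to
$\Delta(\Sigma)^{\beta}e^{-\Lambda(\Sigma)/\alpha}$. By Hadamard's inequality,
$\Delta\leq\Delta_{\max}=(N/2\pi)^{N(N-1)/2}N^{N/2}$. Moreover
$\sum_{\Sigma}e^{-2\Lambda(\Sigma)}\leq\prod_{j}(1+e^{-2|\ln\xi_{j}|})$. Bound
the partition function from below by one term $\Sigma_{0}$. Jensen's inequality
then gives
\begin{equation}
(\alpha^{-1}-2)E^{M}\Lambda\leq\ln E^{M}e^{(\alpha^{-1}-2)\Lambda}
\leq\beta\ln\frac{\Delta_{\max}}{\Delta(\Sigma_{0})}
+\frac{\Lambda(\Sigma_{0})}{\alpha}+\sum_{j}e^{-2|\ln\xi_{j}|}. \label{var}
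\end{equation}
The last sum has mean $4N/3$.

Let $L=\lceil1/\alpha\rceil\leq N$. Cut the circle into arcs of integer lengths
$l\in[L,2L]$. Let $\Sigma_{0}$ contain, from each arc, the $l$ atoms with the
smallest $\xi$. The $i$th smallest value has mean $i/l$. So the arc contributes
at most $\ln(l!/l^{l})+l\leq\ln(el)$ to $\E\Lambda(\Sigma_{0})$. The chosen
atoms are independent and uniform in their arcs. The mean of $\ln d$ over the
circle is $\ln(N/2\pi)$, and $d\leq2L$ within an arc. Therefore
\[
\E\ln\Delta(\Sigma_{0})\geq\frac{N^{2}}{2}\ln\frac{N}{2\pi}-\frac{N}{2}\ln(2L)
=\ln\Delta_{\max}-\frac{N}{2}\ln(4\pi L).
\]
Substitution in (\ref{var}) gives $\E\Lambda\leq CN\alpha\ln(1/\alpha)$.

For $0<\epsilon\leq1$ we have
$|\Sigma\triangle\Pi|\leq\Lambda/\epsilon+\#\{j:|\ln\xi_{j}|\leq\epsilon\}$. The
last term has mean at most $3\epsilon N$. Take
$\epsilon^{2}=\alpha\ln(1/\alpha)$. Then
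$\E|F(\Sigma)-F(\Pi)|\leq C\,\E|\Sigma\triangle\Pi|\leq C\epsilon N$. Since
$\E F(\Pi)/N\to\sigma_{\mathrm{Poisson}}$, the bound follows.
\end{proof}

\section{LEVEL CORRELATION FUNCTIONS}

Let $b(t)$, $t\geq0$, be the piecewise linear function that equals
$\binom{t}{2}$ at the integers. For the log-normal weight define
\begin{equation}
\nu_{k}=(\beta-\gamma^{2})\binom{k}{2}+\max_{t\geq0}
\Big[\theta_{k}t-\frac{\gamma^{2}t^{2}}{2}-\beta\,b(t)\Big],\qquad
\theta_{k}=\Big(k-\frac{1}{2}\Big)\gamma^{2}-1. \label{nuk}
\end{equation}
In particular,
\begin{equation}
\nu_{2}=
\begin{cases}
\beta-\gamma^{2}, & \gamma^{2}\leq2/3,\\[2pt]
\beta-1+\dfrac{(2-\gamma^{2})^{2}}{8\gamma^{2}}, & 2/3\leq\gamma^{2}<2.
\end{cases}
\label{nu2}
\end{equation}
For the stable weight with $0<\alpha<1$, define $\nu_{2}=\beta\min(1,2\alpha)$.

\begin{theorem}
\label{expo}Let $\beta>0$. Take the log-normal weight and any $k\geq2$, or the
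stable weight and $k=2$. For all $\epsilon,\kappa>0$ there is $s_{0}>0$ with the
following property. For all $N\geq\max(k,3)$, a version of $\rho_{k}$ satisfies
\begin{equation}
s^{\nu_{k}+\epsilon}\leq\rho_{k}(x_{1},\dots,x_{k})\leq s^{\nu_{k}-\epsilon}
\label{twosided}
\end{equation}
whenever $s\leq s_{0}$ and the $x_{a}$ lie in $[0,s]$ at mutual distances at
least $\kappa s$. If $\beta\leq2$, the limiting spacing law satisfies
\begin{equation}
\mathrm{Prob}(s_{1}\leq s)=s^{1+\nu_{2}+o(1)}\qquad(s\to0). \label{brodylaw}
\end{equation}
\end{theorem}

Thus $\nu_{2}$ plays the role of Brody's exponent. For $\beta=1$, expression
(\ref{nu2}) decreases from $1$ to $0$ as $\gamma^{2}$ runs through the interval
$(0,2)$.

A $\beta$-ensemble of index $\beta'$ has the exponents $\beta'\binom{k}{2}$. The
exponents (\ref{nuk}) agree with those of index $\beta-\gamma^{2}$ only for
$k\leq\frac{1}{2}+\gamma^{-2}$, and
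\[
\lim_{k\to\infty}\nu_{k}\Big/\binom{k}{2}=\frac{\beta^{2}}{\beta+\gamma^{2}}.
\]
For $\beta\leq2$ this limit is larger than $\nu_{2}$. That is clear when
$\gamma^{2}\leq2/3$. For $g=\gamma^{2}>2/3$ it follows from
$(3g-2)^{2}(2+g)-8g^{3}=(g-2)(g^{2}+8g-4)<0$. So no index $\beta'$ reproduces
the log-normal statistics.

\subsection{Bounds at fixed weight}

Suppose $|x_{j}|\leq r\leq1$. Apply Lemma \ref{chris} to the level $x_{j}$, and
use $d(t)/d(t+ir)\leq\min\{1,d(t)/r\}$. This gives
\begin{equation}
R_{k}^{M}(x)\leq\frac{C}{\lambda_{r}}\prod_{a<j}
\min\Big\{1,\frac{d(x_{j}-x_{a})}{r}\Big\}^{\beta}
\int R_{k}^{M}(x)\big|_{x_{j}=y}\,\br{y}^{-2}M(dy), \label{move}
\end{equation}
with $C$ independent of $j$ and $k$. Let all the $x_{a}$ lie in $[0,s]$, and let
$t\leq k$ be a nonnegative integer. Use (\ref{move}) for $j=k,k-1,\dots,1$ in
turn, with $r=1$ when $j>t$ and $r=s$ when $j\leq t$. By (\ref{nmom}),
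\begin{equation}
R_{k}^{M}(x)\leq C\,s^{\beta[b(k)-b(t)]}\,\lambda_{1}^{-(k-t)}\,
\lambda_{s}^{-t}\,\ln^{k}\Theta. \label{upper}
\end{equation}
Weighted geometric means extend this bound to all real $t\in[0,k]$.

\begin{lemma}
\label{lower}Let $M=M_{0}+\mu$, where $\mu$ is the restriction of $M$ to
$(-r_{0},r_{0})$ and $r_{0}=10^{-3}$. Suppose that $\lambda_{1}(M_{0})\geq1/A$
and $\int\br{x}^{-B}dM_{0}\leq A$. If all $|x_{a}|\leq r_{0}/2$, then
\[
R_{k}^{M}(x)\geq c\,\Delta(x)^{\beta}\Big/\sum_{j\geq0}C^{j}
\int\Delta^{\beta}\,d\mu^{\otimes j},
\]
where $c$ and $C$ depend only on $\beta,B,k,A$, and the term $j=0$ is one.
\end{lemma}

\begin{proof}
We have $R_{k}^{M}\geq R_{k}^{M_{0}}Z(M_{0})/Z(M)$ and
\[
\frac{Z(M)}{Z(M_{0})}=\sum_{j=0}^{N}\frac{1}{j!}\int R_{j}^{M_{0}}\,
d\mu^{\otimes j}.
\]
By (\ref{move}) with $r=1$ and by (\ref{nmom}),
$R_{j}^{M_{0}}\leq C^{j}j!\,\Delta^{\beta}$ on $(-r_{0},r_{0})^{j}$. It remains
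to prove $R_{k}^{M_{0}}(x)\geq c\Delta(x)^{\beta}$.

Under $P^{M_{0}}$, the event $S\leq C$ has probability at least $1/2$. On this
event, (\ref{rig}) shows that at least $k$ levels lie within a fixed distance
$r_{1}$ of the origin. Let $\chi$ be the product of $d(\cdot-x_{b})$ over the
remaining $N-k$ levels. For $|y|\leq r_{1}$ and $|x|\leq r_{0}/2$,
\[
\chi(y)\leq e^{u(y)}\leq Ce^{u(x)}\leq C\chi(x+i)\leq Ce^{Cn}\chi(x)
\leq C\chi(x).
\]
The fourth inequality holds because no level lies in $(-r_{0},r_{0})$. Sum over
the choice of the $k$ levels, and replace their positions by
$x_{1},\dots,x_{k}$ in the factors $\chi^{\beta}$. We obtain
$1/2\leq C\,M_{0}(|y|\leq r_{1})^{k}\,R_{k}^{M_{0}}(x)/\Delta(x)^{\beta}$, as
required.
\end{proof}

In the next two subsections it suffices to prove (\ref{twosided}) up to constant
factors and with $C\epsilon$ in place of $\epsilon$. The exponent $B$ is chosen
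after $\epsilon$, large enough for the finitely many moments that are used.

\subsection{Log-normal ensembles}

We normalize the weight as in the Appendix and call it $\widetilde{M}$. By
(\ref{cov}) and (\ref{girs}),
\begin{equation}
\rho_{k}(x)\asymp s^{-\gamma^{2}b(k)}\,\E R_{k}^{M'}(x),\qquad
M'(dy)\asymp\prod_{a}\Big(\frac{\br{y}}{|y-x_{a}|}\Big)^{\gamma^{2}}
\widetilde{M}(dy). \label{root}
\end{equation}
Let $t$ be the maximizer in (\ref{nuk}). Then
$0\leq t\leq(\theta_{k})_{+}/\gamma^{2}<k$. We use the moment exponent
$\zeta(q)=(1+\gamma^{2}/2)q-\gamma^{2}q^{2}/2$ of (\ref{mom}).

\emph{Upper bound.} Each ratio $\br{y}/|y-x_{a}|$ is at least $1$ and at least
$1/(s\br{y}_{s})$. To estimate $\lambda_{r}^{-q}$, bound the supremum in its
definition by a sum over a grid of arcs of length $r/200$. For fixed $q>0$ and
large $B$, (\ref{mom}) gives
\[
\E\lambda_{1}(M')^{-q}\leq C,\qquad
\E\lambda_{s}(M')^{-q}\leq Cs^{k\gamma^{2}q+\zeta(-q)}.
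\]
Since $\gamma^{2}<2$, we have $\zeta(q)>\gamma^{2}q$ for small $q>0$. For such
$q$, a dyadic decomposition around each $x_{a}$ gives
$\E(\int\br{y}^{-B}dM')^{q}\leq s^{-C}$. So every $L^{q'}$ norm of
$\ln\Theta(M')$ is $O(\ln(1/s))$. Insert these bounds into (\ref{upper}) and use
H\"{o}lder's inequality, with an exponent close to one on $\lambda_{s}^{-t}$.
The result is
\[
\rho_{k}(x)\leq Cs^{(\beta-\gamma^{2})b(k)-\beta b(t)+k\gamma^{2}t+\zeta(-t)
-\epsilon}=Cs^{\nu_{k}-\epsilon}.
\]

\emph{Lower bound.} Let $Y_{s}$ be the mean over $[0,s]$ of the field $Y$ of the
Appendix. By (\ref{cov}),
\[
\E Y_{s}^{2}=\ln\frac{1}{s}+O(1),\qquad
\E Y(y)Y_{s}=\ln\frac{\br{y}}{s+|y|}+O(1).
\]
The Cameron-Martin formula gives
\begin{equation}
\E R_{k}^{M'}(x)=\E\Big[e^{t\gamma Y_{s}-t^{2}\gamma^{2}\E Y_{s}^{2}/2}\,
R_{k}^{M''}(x)\Big],\qquad
M''\asymp\Big(\frac{s+|y|}{\br{y}}\Big)^{t\gamma^{2}}M'. \label{tilt}
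\end{equation}
Take $s\leq r_{0}/2$. The density of $M''$ with respect to $\widetilde{M}$ is
comparable to $1$ for $|y|\geq r_{0}$, and to $|y|^{-(k-t)\gamma^{2}}$ for
$2s\leq|y|\leq r_{0}$. For $|y|\leq2s$ it is at most
$Cs^{-(k-t)\gamma^{2}}\sum_{a}(s/|y-x_{a}|)^{\gamma^{2}}$.

Let $\epsilon<1-\gamma^{2}/2$. For large $A$, independent of $N$ and $s$, the
following conditions hold together with probability at least $1/2$:
\begin{enumerate}
\item[(i)] $Y_{s}\geq-A\sqrt{\ln(1/s)}$;
\item[(ii)] $M''$ satisfies the hypotheses of Lemma \ref{lower};
\item[(iii)] $\widetilde{M}[y-r,y+r]\leq Ar^{1+\gamma^{2}/2-\epsilon}$ for all
$r\leq1/2$ and $y\in\{0,x_{1},\dots,x_{k}\}$.
\end{enumerate}
For (ii), note that $\lambda_{1}(M_{0})\geq c\lambda_{1}'(\widetilde{M})$ and
use (\ref{mom}). For (iii), use (\ref{mom}) with small $q>0$ and sum over dyadic
$r$.

Let $\mu$ be the restriction of $M''$ to $(-r_{0},r_{0})$. Put
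$v=\theta_{k}-\gamma^{2}t$ and $\mu_{i}=\int(2|y|)^{\beta i}d\mu$. Fix
$i_{0}\geq0$ with $\beta i_{0}>v+1$. By (iii), the shell $|y|\asymp r$, with
$r\geq s$, contributes at most $Cr^{\beta i-v-\epsilon}$ to $\mu_{i}$ for
$i\leq i_{0}$. The region $|y|\leq2s$ contributes at most
$Cs^{\beta i-v-\epsilon}$. Therefore
\[
\mu_{i}\leq Cs^{-(v-\beta i)_{+}-2\epsilon}\quad(i<i_{0}),\qquad
\mu_{i}\leq2^{-\beta(i-i_{0})}\mu_{i_{0}}\leq C2^{-\beta i}\quad(i\geq i_{0}).
\]
Ordering the points by their distance from $0$ gives
$\int\Delta^{\beta}d\mu^{\otimes j}\leq j!\prod_{i<j}\mu_{i}$. So the series in
Lemma \ref{lower} converges, and its sum is at most
$Cs^{-\sum_{i\geq0}(v-\beta i)_{+}-2i_{0}\epsilon}$.

The function $b$ has slope $i$ on $[i,i+1]$. The first-order condition for the
concave problem (\ref{nuk}) says that $t$ also maximizes $vt'-\beta b(t')$ over
$t'\geq0$. Hence $\sum_{i\geq0}(v-\beta i)_{+}=vt-\beta b(t)$. Combining this
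with (\ref{root}), (\ref{tilt}) and (i), we get
\[
\rho_{k}(x)\geq c\,s^{(\beta-\gamma^{2})b(k)+\gamma^{2}t^{2}/2+vt-\beta b(t)
+C\epsilon}=c\,s^{\nu_{k}+C\epsilon}.
\]

\subsection{Stable ensembles}

By rotation invariance it is enough to treat $\rho_{2}(0,s)$. The masses of the
atoms have intensity $\alpha w^{-1-\alpha}dw$. Mecke's formula for Poisson
processes \cite{last} gives
\begin{equation}
\rho_{2}(0,s)=\alpha^{2}\int_{0}^{\infty}\!\!\int_{0}^{\infty}
\E\,\Pi_{s}(w_{1},w_{2})\,\frac{dw_{1}\,dw_{2}}{(w_{1}w_{2})^{1+\alpha}}.
\label{mecke}
\end{equation}
Here $M'=M+w_{1}\delta_{0}+w_{2}\delta_{s}$, and
$\Pi_{s}=w_{1}w_{2}R_{2}^{M'}(0,s)$ is the $P^{M'}$-probability that both added
atoms are occupied.

By symmetry we may assume $w_{2}\leq w_{1}$. One use of (\ref{move}) gives
$\Pi_{s}\leq Cs^{\beta}w_{2}\lambda_{1}^{-1}E^{M'}n$. Two uses give
$\Pi_{s}\leq Cs^{\beta}w_{1}w_{2}\lambda_{1}^{-2}E^{M'}n^{2}$. We have
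$\lambda_{1}(M')\geq\lambda_{1}(M)$ and
$\Theta(M')\leq\Theta(M)+2w_{1}/\lambda_{1}(M)$. Stable variables have all
negative moments, and for large $B$ so does $\lambda_{1}(M)$, uniformly in $N$.
By (\ref{thetamom}) and (\ref{nmom}),
\[
\E\,\Pi_{s}\leq\min\big\{1,\;Cs^{\beta}w_{2}\min(1,w_{1})\ln^{2}(2+w_{1})\big\}.
\]
The region $w_{2}\leq1$ contributes at most $Cs^{\beta}$ to (\ref{mecke}). For
$w_{2}\geq1$, use $\min(1,z)\leq z^{\theta}$ with $0<\theta<\min(1,2\alpha)$,
together with $w_{2}\leq\sqrt{w_{1}w_{2}}$. This region contributes at most
$Cs^{\beta\theta}$, which proves the upper bound.

For large $A$, with probability at least $1/2$ the hypotheses of Lemma
\ref{lower} hold and $M(-r_{0},r_{0})\leq A$. In
$\int\Delta^{\beta}d\mu^{\otimes j}$, each added atom occurs at most once, and
every factor of $\Delta$ is at most $2r_{0}$. The lemma therefore gives
\[
\Pi_{s}\geq\frac{c\,s^{\beta}w_{1}w_{2}}{1+w_{1}+w_{2}+s^{\beta}w_{1}w_{2}}.
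\]
The square $w_{1},w_{2}\in[1,2]$ contributes at least $cs^{\beta}$ to
(\ref{mecke}). The square $w_{1},w_{2}\in[s^{-\beta},2s^{-\beta}]$ contributes
at least $cs^{2\alpha\beta}$. This completes the proof of (\ref{twosided}).

\subsection{Small spacings}

Let $n_{1}$ count the levels in $[0,1)$ that are followed by a spacing at most
$s$. Its mean is the expected fraction of such spacings. Let $n_{2}$ count the
pairs with $x_{a}\in[0,1)$ and $0<x_{b}-x_{a}\leq s$. Since $\nu_{2}>-1$,
(\ref{twosided}) gives
\[
\E n_{2}=\int_{0}^{s}\rho_{2}(0,y)\,dy=s^{1+\nu_{2}+o(1)},
\]
uniformly in $N$. Now $n_{1}\leq n_{2}\leq n_{1}\cN[0,2]\leq\cN[0,2]^{2}$. By
Theorem \ref{rigid}, $\cN[0,2]$ has bounded moments of every order. So
$\E n_{2}\leq s^{-\epsilon}\E n_{1}+O(s^{q})$ for all $\epsilon,q>0$. Thus
$\E n_{1}=s^{1+\nu_{2}+o(1)}$, uniformly in $N$. For $\beta\leq2$ we pass to the
weak limit given by Theorem \ref{cell} and obtain (\ref{brodylaw}). Theorem
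\ref{expo} is proved.

\section{SUMMARY AND CONCLUSION}

The picture of a spectrum made of cells with fluctuating parameters can be
realized inside a single matrix. For the orthogonal and unitary classes, every
admissible, convergent and mixing weight gives self-averaging spacing
statistics, described by (\ref{limit}). Stable weights cover the whole
transition from Poisson to Wigner-Dyson statistics. They do so with no preferred
basis and no change in the interaction between levels. Log-normal weights give a
fractional repulsion and a sequence of exponents that no $\beta$-ensemble has.

The results have definite limits. Rigidity and the bounds (\ref{twosided}) hold
for all $\beta>0$. The existence of the limit uses Lemma \ref{conc}, and we have
not proved it for the symplectic class. The small-spacing laws are determined up
to factors $s^{o(1)}$, and we have no closed form for the full NNS distribution.
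We do not claim that any particular dynamical system has these statistics.

\section{APPENDIX}

We collect here the properties of the weight (\ref{gmc}) used in the text. We
rely on the following standard facts about Gaussian multiplicative chaos with
$\gamma^{2}<2$ \cite{kahane,RV,shamov}.
\begin{enumerate}
\item[(a)] The measure does not depend on how the field is regularized.
\item[(b)] The total mass of the chaos on $[0,1]$ with covariance
$\ln(1/|x-y|)$ has finite moments of every real order $q<2/\gamma^{2}$.
\item[(c)] Increasing the covariance pointwise increases the mean of a convex
power of the mass, and decreases that of a concave power.
\item[(d)] Weighting the law of the field by the chaos at a point $x$ shifts the
field by $\gamma$ times its covariance with the value at $x$.
\end{enumerate}

The field $X$ has covariance $-\ln[2\pi d(x-y)/N]$. Let $\bar{X}$ be its mean
over $[0,1]$, and put $Y=X-\bar{X}$. Uniformly in $N$,
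\begin{equation}
\mathcal{C}(x,y)=\E Y(x)Y(y)=\ln\frac{\br{x}\br{y}}{|x-y|}+O(1). \label{cov}
\end{equation}
We normalize the weight by
\[
\widetilde{M}=e^{-\gamma\bar{X}+\gamma^{2}\E\bar{X}^{2}/2}M_{N}
=g(x)\,e^{\gamma Y(x)-\gamma^{2}\E Y(x)^{2}/2}\,dx,
\]
where $g(x)=\exp[\gamma^{2}(\E\bar{X}^{2}-\E X(x)\bar{X})]
\asymp\br{x}^{\gamma^{2}}$.

On an arc $[y,y+r]$ with $r\leq1$, the covariance equals
$\ln(r/|x-x'|)+\ln(\br{y}^{2}/r)+O(1)$. Up to the bounded term, this is the
covariance of a rescaled copy of the field in (b) plus an independent Gaussian
constant. By (b) and (c), for every real $q<2/\gamma^{2}$,
\begin{equation}
\E\,\widetilde{M}[y,y+r]^{q}\leq C_{q}\,r^{\zeta(q)}\br{y}^{C_{q}},\qquad
\zeta(q)=\Big(1+\frac{\gamma^{2}}{2}\Big)q-\frac{\gamma^{2}q^{2}}{2}.
\label{mom}
\end{equation}
The cases $q=\pm1$ and the Cauchy-Schwarz inequality give (\ref{adm}) with
$p=1/2$. Applying (d) $k$ times gives, for distinct points,
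\begin{equation}
\rho_{k}(x)=\prod_{a}g(x_{a})\prod_{a<b}e^{\gamma^{2}\mathcal{C}(x_{a},x_{b})}\;
\E R_{k}^{M'}(x),\qquad
M'=e^{\gamma^{2}\sum_{a}\mathcal{C}(x_{a},\cdot)}\widetilde{M}. \label{girs}
\end{equation}

To prove convergence, put $\varphi(x)=(N/\pi)\tan(\pi x/N)$. Then
$|\varphi(x)-\varphi(y)|=d(x-y)\sqrt{\varphi'(x)\varphi'(y)}$. In the variable
$z=\varphi(x)$, the field modulo constants therefore has covariance
$-\ln|z-z'|$, for every $N$. By the coordinate-change rule \cite{DS}, the image
of $M_{N}$ is, up to a constant factor, $(\varphi')^{-1-\gamma^{2}/2}$ times the
chaos of this field. As $N\to\infty$, $\varphi$ tends to the identity and
$\varphi'\to1$, uniformly on compact sets. Hence $M_{N}$ converges.

To prove mixing, note that the normalized restriction of $M_{N}$ to an arc of
length $L$ is a function of the variables $\int Xf'\,dx$. Here $f$ runs over the
smooth functions supported within distance $1$ of the arc. For $L\geq1$ and
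large $N$,
\[
\E\Big(\int Xf'\,dx\Big)^{2}=\frac{1}{2}\iint
\frac{[f(x)-f(y)]^{2}}{d(x-y)^{2}}\,dx\,dy\geq\frac{c}{L}\|f\|_{2}^{2}.
\]
If the supports of $f_{1}$ and $f_{2}$ are at distance $R$, the covariance of
the two variables is at most $CLR^{-2}\|f_{1}\|_{2}\|f_{2}\|_{2}$ in modulus.
Their correlation coefficient is thus at most $CL^{2}/R^{2}$. By the theorem of
Kolmogorov and Rozanov \cite{KR}, the maximal correlation between functions of
two jointly Gaussian families equals their maximal linear correlation. The
variance in the definition of mixing is therefore $O(L/N)$.

\end{document}
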